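# Optimal values and the order of convergence of the Lagrange–Newton method, with applications to optimal control

Claude

*Autonomous unpublished manuscript*

We study the Lagrange–Newton method for smooth problems with closed convex constraint sets in Banach spaces, the subproblems being minimized over a small ball of fixed radius. Lipschitz stability of solutions and multipliers is replaced by a first-order expansion of one optimal value function at one point. A remainder of order $2$ in the cost perturbation and of order $q\in(1,2]$ in the constraint perturbation gives convergence of order $q$, with an explicit radius. The expansion is also necessary if our one-step estimates are to hold for all problems with the same quadratic model. For relaxed optimal control problems we obtain quadratic convergence to possibly discontinuous controls in an arbitrary compact control set, assuming quadratic growth in $L^1$ and a controllability condition for the terminal constraints.

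**Keywords:** Lagrange–Newton method, sequential quadratic programming, optimal value function, order of convergence, relaxed controls.

## 1. Introduction

The Lagrange–Newton, or sequential quadratic programming (SQP), method solves a sequence of problems with quadratic cost and linearized constraints. Near a solution these are perturbations of a single quadratic problem, the *reference problem*. Following Robinson 1974, 1980, convergence is usually deduced from stability of its Kuhn–Tucker point. In this way Alt 1994, Theorem 2.6, proved quadratic convergence in Banach spaces with an explicit radius. He assumes that the perturbed reference problems have unique, Lipschitz continuous solutions and multipliers, and that the resulting Kuhn–Tucker points solve the subproblems.

Later work has improved both the radius and the hypotheses. Ferreira, Silva 2018 found the optimal radius under strong regularity. For nonlinear programs, Bonnans 1994 showed that a unique multiplier and the second-order sufficient condition are enough. Mohammadi, Mordukhovich, Sarabi 2019 extended this to parabolically regular sets in finite dimensions, adding calmness of the multipliers. In Banach spaces, Cibulka, Dontchev, Kruger 2018 estimated the Newton iterates, provided they exist, under strong metric subregularity. Each of these hypotheses makes the Kuhn–Tucker point isolated and gives a Lipschitz bound for its perturbations.

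For optimal control we refer to the survey of Jork, Osmolovskii, Veliov 2024. Casas, Mateos 2025 work with a no-gap second-order condition and strict complementarity. Preininger, Scarinci, Veliov 2019 treat bang-bang solutions of control-affine problems with convex control constraints.

Here we determine what the method requires of the reference problem when each subproblem is minimized, exactly or up to a tolerance, over a small ball. Let $m(a,b)$ be the local optimal value of the reference problem with the cost tilted by $a$ and the constraint shifted by $b$, and let $\tilde\lambda$ be the multiplier. Apart from smoothness, we assume only

$$m(a,b)=\tilde\lambda(b)+O\big(\|a\|^2+\omega(\|b\|)\big),\tag{1.1}$$

where $\omega(t)=o(t)$ is a modulus such as $t^q$, $1<q\le2$.

In Section 2 we show that (1.1) gives superlinear convergence of the primal iterates. For $\omega(t)=t^q$ it gives order $q$ within an explicit radius, the multiplier error being raised to the power $1/(q-1)$. For $q=2$, condition (1.1) follows from Alt's stability assumption when perturbations are measured in the dual norm. For his stronger norms we prove a separate extension of his estimate, which needs a regularity hypothesis and does not assert existence of the steps.

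In Section 3 we prove the converse. If the one-step estimates hold for each problem with the given reference problem, even with constants depending on the problem, then (1.1) holds. In particular, no weaker condition on the reference problem guarantees quadratic convergence of minimizing steps. Examples show that (1.1) allows nonisolated Kuhn–Tucker points and that every order in $(1,2)$ occurs.

In Section 4 we apply the method to control problems written in terms of relaxed controls. The two-norm discrepancy then disappears, the control set need not be convex, and the optimal control may jump.

The idea of obtaining stability from upper and lower estimates of the optimal value is classical (Bonnans, Shapiro 2000, Chapter 4). Our series arguments come from the open mapping theorem and its convex version in Robinson 1976A.

**Notation:** Spaces are real, and $B_Z(z,r)$ is the closed ball in $Z$ with centre $z$ and radius $r$. Products carry the maximum norm. Primes and variable subscripts denote Fréchet derivatives, and $\inf\emptyset=+\infty$.

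## 2. The Lagrange–Newton method

Let $Z,Y$ be nonzero Banach spaces, and let $C\subset Z$ and $K\subset Y$ be closed and convex. We consider

$$(\mathrm P)\qquad \text{Minimize } f(z)\quad\text{subject to } z\in C,\ g(z)\in K,$$

with Lagrangian $\mathcal L(z,\lambda)=f(z)-\lambda(g(z))$. Put $W=Z\times Y^*$. We assume:

**(H1)** $\tilde w=(\tilde z,\tilde\lambda)$ is a Kuhn–Tucker point. That is, $\tilde z$ is feasible, $\mathcal L_z(\tilde w)(z-\tilde z)\ge0$ for $z\in C$, and $\tilde\lambda(y-g(\tilde z))\ge0$ for $y\in K$.

**(H2)** $f$ and $g$ are twice Fréchet differentiable near a ball $B_Z(\tilde z,r_1)$. There is $L\ge1$ such that, for all $z,z'$ in this ball,

$$\|g''(z)\|\le L,\qquad \|\mathcal L_{zz}(\tilde w)\|\le L,\qquad \|\mathcal L_{zz}(z,\tilde\lambda)-\mathcal L_{zz}(z',\tilde\lambda)\|\le L\|z-z'\|.$$

The subproblem at $w=(z_w,\lambda_w)$ is

$$(\mathrm{QP})_w\qquad
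\begin{aligned}&\text{Minimize } F_w(z)=f'(z_w)(z-z_w)+\tfrac12\mathcal L_{zz}(w)(z-z_w,z-z_w)\\
&\text{subject to } z\in C,\quad G_w(z)=g(z_w)+g'(z_w)(z-z_w)\in K.\end{aligned}$$

It may be unbounded, and its infimum over a ball need not be attained. We therefore fix a radius $\Delta>0$ and allow a tolerance $\varepsilon\ge0$. A pair $w_+=(z_+,\lambda_+)$ is an *$\varepsilon$-step from $w$* if $z_+\in B_Z(z_w,\Delta)$ is feasible for $(\mathrm{QP})_w$ and

$$F_w(z_+)\le F_w(z)+\varepsilon^2\quad\text{for all feasible } z\in B_Z(z_w,\Delta),\tag{2.1}$$

$$F_w'(z_+)(z-z_+)+\varepsilon\|z-z_+\|\ge\lambda_+(G_w(z)-y)\quad\text{for all }(z,y)\in C\times K.\tag{2.2}$$

A $0$-step is called *exact*. In that case (2.2) says precisely that $\lambda_+$ is a Lagrange multiplier for $z_+$.

**(LNM):** Given $w_k$ and $\varepsilon_k\ge0$, let $w_{k+1}$ be any $\varepsilon_k$-step from $w_k$.

Write $F=F_{\tilde w}$, $G=G_{\tilde w}$ and $M=\mathcal L_{zz}(\tilde w)$. Throughout, $d=z-\tilde z$, and likewise $d_+=z_+-\tilde z$, and so on. For $p=(a,b)\in Z^*\times Y$ consider

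$$(\mathrm{QS})_p\qquad\text{Minimize } F(z)-a(d)\quad\text{subject to } z\in C,\ G(z)-b\in K.$$

The reference problem is $(\mathrm{QS})_0$. Let $m_r(a,b)$ be the infimum in $(\mathrm{QS})_p$ under the additional constraint $\|d\|\le r$.

A *modulus* is a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$, such that $\omega(t)/t$ is nondecreasing and tends to $0$ as $t\downarrow0$, while $\omega(t)/t^2$ is nonincreasing. A modulus is continuous and strictly increasing. It satisfies $\omega(t)\ge t^2$ for $t\le1$, and

$$\omega(t)\le\omega(\tau)\max\{1,t^2/\tau^2\}\qquad(t\ge0,\ \tau>0).\tag{2.3}$$

Our main assumption refers to a given modulus $\omega$.

**(H3)** There are $r\in(0,r_1]$, $\sigma\in(0,1]$ and $\kappa$ such that

$$|m_r(a,b)-\tilde\lambda(b)|\le\kappa\big(\|a\|^2+\omega(\|b\|)\big)\quad\text{for }\|a\|,\|b\|\le\sigma.$$

We enlarge $\kappa$ so that $\kappa\ge1+Lr^2/\sigma^2$, and we take $\Delta\le r/2$.

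For $s=(z,y)\in Z\times Y$ define

$$\beta(s)=G(z)-y,\qquad \Gamma(s)=\mathcal L_z(\tilde w)d+\tilde\lambda(y-g(\tilde z)),\qquad Q(s)=\Gamma(s)+\tfrac12M(d,d).$$

The maps $\beta$ and $\Gamma$ are affine and vanish at $\tilde s=(\tilde z,g(\tilde z))$. By (H1), $\Gamma\ge0$ on $C\times K$. Moreover,

$$F(z)-\tilde\lambda(\beta(s))=Q(s).\tag{2.4}$$

We shall also use the nonnegative convex function

$$\psi(b)=\inf\{\Gamma(s)+\|d\|^2: s\in C\times K,\ \beta(s)=b\},\qquad\psi(0)=0.$$

LEMMA 2.1 *Let (H1)–(H3) hold. Then*

$$Q(s)\ge\frac{\|d\|^2}{4\kappa}-\kappa\,\omega(\|\beta(s)\|)\quad\text{for } s\in C\times K,\ \|d\|\le r.\tag{2.5}$$

*For $0<\tau\le\sigma$, the closed, bounded, convex set*

$$S_\tau=\{s\in C\times K:\ \|d\|\le4\kappa\sqrt{\omega(\tau)},\ \ \Gamma(s)\le8\kappa^2L\,\omega(\tau),\ \ \|\beta(s)\|\le\tau\}$$

*satisfies $\beta(S_\tau)=B_Y(0,\tau)$.*

PROOF. By (2.4),

$$m_r(a,b)-\tilde\lambda(b)\ge-\tfrac12Lr^2-r\|a\|\ge-Lr^2-\|a\|^2 .$$

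Since $\kappa\ge1+Lr^2/\sigma^2$, the lower estimate in (H3) therefore holds for all $(a,b)$. Hence $Q(s)\ge a(d)-\kappa\|a\|^2-\kappa\omega(\|\beta(s)\|)$ for every $a$. Choosing $a$ with $\|a\|=\|d\|/(2\kappa)$ and $a(d)=\|a\|\|d\|$ gives (2.5).

If $\|b\|\le\tau$, the upper estimate in (H3) provides $s\in C\times K$ with $\beta(s)=b$, $\|d\|\le r$ and $Q(s)\le2\kappa\omega(\tau)$. By (2.5), $\|d\|^2\le12\kappa^2\omega(\tau)$. Thus $\Gamma(s)\le(2\kappa+6\kappa^2L)\omega(\tau)$, and $s\in S_\tau$. ■

For $w\in W$ we write $e=\|z_w-\tilde z\|$ and $\eta=\|\lambda_w-\tilde\lambda\|$. For a step from $w$ we put $s_+=(z_+,G_w(z_+))$.

LEMMA 2.2 *Let (H1), (H2) hold and let $e\le r_1$. Then, for all $s=(z,y)$,*

$$G_w(z)=G(z)+b_w+D_wd,\qquad F_w(z)-\tilde\lambda(G_w(z)-y)=Q(s)+R_w(z),\tag{2.6}$$

*where $D_w$ is linear, $R_w$ is quadratic, and*

$$\|b_w\|\le\tfrac12Le^2,\quad\|D_w\|\le Le,\quad\|R_w'(\tilde z)\|\le\tfrac12Le^2+Le\eta,\quad\|R_w''\|\le L(e+\eta).$$

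*Every $\varepsilon$-step from $w$ satisfies, for all $s\in C\times K$,*

$$(\lambda_+-\tilde\lambda)(G_w(z)-y)+\Gamma(s_+)\le\Gamma(s)+\big(L\|d_+\|+\|R_w'(z_+)\|+\varepsilon\big)\|z-z_+\|.\tag{2.7}$$

PROOF. Put $b_w=G_w(\tilde z)-g(\tilde z)$, $D_w=g'(z_w)-g'(\tilde z)$ and $R_w=F_w-F-\tilde\lambda(G_w-G)$. Then (2.6) follows from (2.4). We have $R_w''=\mathcal L_{zz}(w)-M$ and

$$R_w'(\tilde z)=\mathcal L_z(z_w,\tilde\lambda)+\mathcal L_{zz}(z_w,\tilde\lambda)(\tilde z-z_w)-\mathcal L_z(\tilde w)-(\lambda_w-\tilde\lambda)g''(z_w)(\tilde z-z_w),$$

so the four bounds follow from (H2). Differentiating the second identity in (2.6) at $s_+$ in the direction $s-s_+$ gives

$$F_w'(z_+)(z-z_+)-\tilde\lambda(G_w(z)-y)=\Gamma(s)-\Gamma(s_+)+M(d_+,z-z_+)+R_w'(z_+)(z-z_+).$$

Together with (2.2) this proves (2.7). ■

The size of the perturbation will be measured by a single number $\tau>0$, subject to

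$$\tau\le\min\Big\{\sigma,\frac{\Delta^2}{32\kappa}\Big\},\qquad\frac{\omega(\tau)}\tau\le\frac1{32\kappa^2L},\tag{2.8}$$

$$2Le^2\le\tau,\qquad Le\eta\le\sqrt{\omega(\tau)},\qquad\eta\le\frac1{16\kappa L}.\tag{2.9}$$

LEMMA 2.3 *Let (H1)–(H3), (2.8) and (2.9) hold. For every $b\in B_Y(0,\tau/4)$ there is $(z,y)\in S_\tau$ with $G_w(z)-y=b$.*

PROOF. We have $\|b_w\|\le\tau/4$ and $\|D_w\|^2\le L\tau/2$. On $S_\tau$, therefore,

$$\|D_wd\|^2\le8\kappa^2L\tau\omega(\tau)\le\tau^2/4 .$$

Start with $b_0=2(b-b_w)$. By Lemma 2.1 we can successively choose $s_j\in S_\tau$ with $\beta(s_j)=b_j$ and put $b_{j+1}=-2D_wd_j$, since $\|b_j\|\le\tau$ at each stage. The point $s=\sum_{j\ge0}2^{-j-1}s_j$ lies in $S_\tau$, and

$$\beta(s)+D_wd=\sum_{j\ge0}2^{-j-1}\big(b_j-\tfrac12b_{j+1}\big)=b-b_w.$$

By (2.6) this is the required equation. ■

THEOREM 2.4 *Let (H1)–(H3), (2.8) and (2.9) hold, and let $0\le\varepsilon\le\sqrt{\omega(\tau)}$. Define*

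$$c_z=24\kappa\sqrt{\kappa L},\qquad c_\lambda=8Lc_z^2.$$

*Then every $\varepsilon$-step from $w$ satisfies*

$$\|z_+-\tilde z\|\le c_z\sqrt{\omega(\tau)},\qquad\|\lambda_+-\tilde\lambda\|\le c_\lambda\frac{\omega(\tau)}\tau,\qquad\Gamma(s_+)\le c_\lambda\omega(\tau).\tag{2.10}$$

*Such a step exists if $\varepsilon>0$. An exact step exists if $F_w$ attains its infimum over the feasible points in $B_Z(z_w,\Delta)$.*

PROOF. Put $\varpi=\sqrt{\omega(\tau)}\ge\tau$. Note that $\tau\le\omega(\tau)/\tau\le1/(32\kappa^2L)$, whence $Le\le1/(8\kappa)$. Lemma 2.2, (2.8) and (2.9) give

$$\|R_w'(\tilde z)\|\le\tfrac54\varpi,\qquad\|R_w''\|\le\frac3{16\kappa},\qquad e+c_z\varpi\le\tfrac{21}4\sqrt{\kappa\tau}<\Delta.\tag{2.11}$$

*The primal estimate.* Lemma 2.3 with $b=0$ yields a point of $S_\tau$ whose first component is feasible for $(\mathrm{QP})_w$. By (2.11) this component lies in $B_Z(z_w,\Delta)$. Inserting it in (2.1) and using (2.6), we find

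$$F_w(z_+)-R_w(\tilde z)\le\big(16\kappa^2L+5\kappa+\tfrac32\kappa+1\big)\varpi^2\le\tfrac{47}2\kappa^2L\varpi^2.\tag{2.12}$$

Let $N=\|d_+\|$. Then $N\le\Delta+e\le r$ and $\|\beta(s_+)\|\le\tau/4+\|D_w\|N$. Hence $\|\beta(s_+)\|^2/\tau^2\le\frac18+LN^2/\tau$, and (2.3), (2.8) imply

$$\kappa\,\omega(\|\beta(s_+)\|)\le\kappa\varpi^2+\frac{N^2}{32\kappa}.$$

From (2.5), (2.6) and (2.11) we now get

$$F_w(z_+)-R_w(\tilde z)\ge\frac{N^2}{8\kappa}-\kappa\varpi^2-\tfrac54\varpi N.$$

Comparison with (2.12) shows that $N^2-10\kappa\varpi N\le196\kappa^3L\varpi^2$. Thus $N\le c_z\varpi$. This argument has not used (2.2).

*The multiplier estimate.* Let $\|b\|\le\tau/4$ and take $s$ from Lemma 2.3. Then

$$\|z-z_+\|\le\tfrac76c_z\varpi,\qquad L\|d_+\|+\|R_w'(z_+)\|+\varepsilon\le\tfrac43Lc_z\varpi,\qquad\Gamma(s)\le\tfrac1{72}Lc_z^2\varpi^2 .$$

By (2.7),

$$(\lambda_+-\tilde\lambda)(b)+\Gamma(s_+)\le2Lc_z^2\varpi^2.$$

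Since $\Gamma(s_+)\ge0$, taking the supremum over $b$ proves the remaining estimates in (2.10).

*Existence.* The feasible points in $B_Z(z_w,\Delta)$ form a nonempty closed set on which $F_w$ is bounded. For $\varepsilon>0$, the variational principle of Ekeland 1974 gives a point $z_+$ of this set which satisfies (2.1) and minimizes $F_w+\varepsilon\|\cdot-z_+\|$ over the set. For $\varepsilon=0$ take a minimizer. By the primal estimate and (2.11), $z_+$ is interior to the ball. As the feasible set is convex, the convex function

$$b\mapsto\inf\{F_w'(z_+)(z-z_+)+\varepsilon\|z-z_+\|:\ (z,y)\in C\times K,\ G_w(z)-y=b\}$$

vanishes at $b=0$. By Lemma 2.3 it is bounded above near $0$. Hence it has a subgradient $\lambda_+\in Y^*$ at $0$, which is (2.2). ■

Iterating this estimate gives the convergence theorem.

THEOREM 2.5 *Let (H1)–(H3) hold and let $0<\Delta\le r/2$.*

*(a) Suppose $\omega(t)=t^q$ with $1<q\le2$. Define*

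$$E(w)=\max\big\{\|z_w-\tilde z\|,\ \|\lambda_w-\tilde\lambda\|^{1/(q-1)}\big\},$$

$$c_q=2L^2c_\lambda^{1/(q-1)},\qquad\gamma=\min\Big\{c_q^{-1/(q-1)},\ \frac{\sqrt\sigma}{2L},\ \frac\Delta{8L\sqrt\kappa}\Big\}.$$

*Let $0<\delta<1$, $E(w_0)\le\gamma\delta$ and $\varepsilon_k\le(\gamma\delta^{q^k})^q$. Then every sequence generated by (LNM) satisfies*

$$E(w_k)\le\gamma\,\delta^{q^k}\qquad(k\ge0).$$

*Moreover, $E(w_{k+1})\le c_qE(w_k)^q$ whenever $\varepsilon_k\le E(w_k)^q$. For $q=2$ this is quadratic convergence in $W$.*

*(b) Let $\omega$ be any modulus. Let $w_0$ be close enough to $\tilde w$, and let $\varepsilon_k^2\le\omega(\|z_k-\tilde z\|^2)$. Then either $z_k=\tilde z$ for some $k$, or $w_k\to\tilde w$ and $\|z_{k+1}-\tilde z\|=o(\|z_k-\tilde z\|)$.*

*In both cases the step from $w_k$ exists if $\varepsilon_k>0$ or if the infimum in the subproblem over the ball is attained.*

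PROOF. (a) Let $E(w)\le t$ with $0<t<\gamma$, let $\varepsilon\le t^q$, and put $\tau=2L^2t^2$. The first condition in (2.8) holds by the choice of $\gamma$. Since $t\le1$ and $t^{q-1}\le1/c_q$, we also have

$$\omega(\tau)/\tau\le2L^2t^{q-1}\le1/c_\lambda,\qquad\eta\le1/c_\lambda,\qquad Le\eta\le Lt^q\le\sqrt{\omega(\tau)}\le2L^2t^q.$$

Thus Theorem 2.4 applies. It gives $\|d_+\|\le2L^2c_zt^q$ and $\|\lambda_+-\tilde\lambda\|^{1/(q-1)}\le c_qt^2$, so $E(w_+)\le c_qt^q$. Since $c_q\gamma^{q-1}\le1$, the first claim follows by induction. The second follows by letting $t\downarrow E(w_k)$.

(b) Put $\bar\eta=1/(2Lc_z)$. For $e>0$ and $\eta\le\bar\eta$, let $\tau$ be the least number satisfying the first two inequalities in (2.9). Then

$$\sqrt{\omega(\tau)}=e\max\big\{\sqrt{\omega(2Le^2)}/e,\ L\eta\big\},\tag{2.13}$$

and the first entry of the maximum tends to $0$ with $e$. For small $e$, uniformly in $\eta\le\bar\eta$, condition (2.8) holds and (2.10) gives $\|d_+\|\le e/2$ and $\|\lambda_+-\tilde\lambda\|\le\bar\eta$. Hence $z_k\to\tilde z$, and the corresponding numbers $\tau$ tend to $0$. By (2.10), $\lambda_k\to\tilde\lambda$. Both entries in (2.13) therefore tend to $0$. ■

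REMARK. Assumption (A5) of Alt 1994 provides solutions $z_p$ of $(\mathrm{QS})_p$ and multipliers $\lambda_p$ with $\|(z_p,\lambda_p)-\tilde w\|=O(\|p\|)$. Put $s_p=(z_p,G(z_p)-b)$. Testing the Kuhn–Tucker conditions at $z_p$ with $\tilde s$ gives

$$0\le\Gamma(s_p)\le(\lambda_p-\tilde\lambda)(b)+a(d_p)-M(d_p,d_p)=O(\|p\|^2).$$

Consequently,

$$m_r(a,b)-\tilde\lambda(b)=O(\|p\|^2),\qquad\psi(b)=O(\|b\|^2).\tag{2.14}$$

If $a$ ranges over $Z^*$, this is (H3) with $\omega(t)=t^2$. Alt's iterates are exact steps once they are close to $\tilde w$.

Alt also allows $a$ and $\lambda$ to be measured in continuously embedded subspaces $V\subset Z^*$ and $\Lambda\subset Y^*$, with $\tilde\lambda\in\Lambda$. Our argument extends to that setting. Let $\|\cdot\|_*$ be the norm of $Z\times\Lambda$, and put $|d|=\sup\{a(d):\|a\|_V\le1\}$. His smoothness assumption gives (Alt 1994, (A2) and Lemma 2.1), for $\|w-\tilde w\|_*\le t$ with $t$ small,

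$$\|R_w'(z)\|_V\le c(t^2+t\|d\|),\qquad\|\pi D_w\|_V\le ct\|\pi\|_\Lambda\quad(\pi\in\Lambda).\tag{2.15}$$

THEOREM 2.6 *Let (H1), (H2) and (2.15) hold, and let $2\Delta\le r\le r_1$. Let $\mathcal N$ be a bounded neighbourhood of $\tilde w$ in $Z\times\Lambda$. Suppose that, for some $\kappa$ and all small $p=(a,b)\in V\times Y$:*

*(a) $m_r(a,b)\ge\tilde\lambda(b)-\kappa\|p\|_{V\times Y}^2$ and $\psi(b)\le\kappa\|b\|^2$;*

*(b) every Kuhn–Tucker point $(z,\lambda)\in\mathcal N$ of $(\mathrm{QS})_p$ satisfies $\|(z,\lambda)-\tilde w\|_*\le\kappa(\|p\|_{V\times Y}+|d|)$.*

*Then there is $c$ such that, for $w$ near $\tilde w$ in $Z\times\Lambda$, every exact step $w_+\in\mathcal N$ from $w$ satisfies $\|w_+-\tilde w\|_*\le c\|w-\tilde w\|_*^2$.*

PROOF. Let $\|w-\tilde w\|_*\le t$ with $t>0$ small. Put $u=\|w_+-\tilde w\|_*$ and $\zeta=t^2+tu$. We may enlarge $\kappa$. With $\omega(t)=t^2$, the bound on $\psi$ gives $\beta(S_\tau)=B_Y(0,\tau)$ for small $\tau$. This is the only consequence of (H3) used in Lemma 2.3 and in (2.12). Taking $\tau$ to be a large multiple of $t^2$, we obtain $F_w(z_+)-R_w(\tilde z)\le ct^4$.

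As in Lemma 2.1, the lower bound in (a) gives $Q(s_+)\ge|d_+|^2/(4\kappa)-\kappa\|\beta(s_+)\|^2$. Here $\|\beta(s_+)\|\le c\zeta$, and $|R_w(z_+)-R_w(\tilde z)|\le c\zeta|d_+|$ by (2.15). Hence (2.6) yields $|d_+|\le c\zeta$.

Finally, $w_+$ is a Kuhn–Tucker point of $(\mathrm{QS})_p$ for

$$p=\big((\lambda_+-\tilde\lambda)D_w-R_w'(z_+),\ \beta(s_+)\big),\qquad\|p\|_{V\times Y}\le c\zeta .$$

By (b), $u\le c(t^2+tu)$. Thus $u\le2ct^2$ for small $t$. ■

Under Alt's assumptions, (a) holds by (2.14). If his (A5) is read as strong regularity, so that $(z_p,\lambda_p)$ is the only Kuhn–Tucker point near $\tilde w$, then (b) holds even without the term $|d|$.

## 3. Necessity of the expansion

We first split (H3) into a growth condition and a condition on the constraints.

**(G)** There is $\alpha>0$ with $f(z)\ge f(\tilde z)+\alpha\|d\|^2$ for all feasible points $z$ of (P) near $\tilde z$.

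**(G′)** There is $\alpha>0$ with $F(z)\ge\alpha\|d\|^2$ for all feasible points $z$ of $(\mathrm{QS})_0$ near $\tilde z$.

**(R)** $\psi(b)=O(\omega(\|b\|))$ as $b\to0$.

Condition (R) implies $0\in\operatorname{int}\beta(C\times K)$. By the stability theorem of Robinson 1976B (see also Bonnans, Shapiro 2000, Theorem 2.87), the distance from $z$ to the feasible set of (P) is then at most a constant times $\operatorname{dist}(g(z),K)$, for $z\in C$ near $\tilde z$.

LEMMA 3.1 *Let (H1), (H2) hold. Then (H3) is equivalent to (R) together with (G), and also to (R) together with (G′). In that case (H3) holds for every sufficiently small $r$.*

PROOF. Taylor expansion of $\mathcal L(\cdot,\tilde\lambda)$ gives

$$f(z)-f(\tilde z)=Q(z,y)+\tilde\lambda(g(z)-y)+O(\|d\|^3).\tag{3.1}$$

If (H3) holds, Lemma 2.1 yields (R) and (G′). It also yields (G): take $y=g(z)$ in (3.1), and note that $\omega(\|G(z)-g(z)\|)=o(\|d\|^2)$.

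Now assume (R). Fix $\delta\in(0,\frac12)$, and let $s\in C\times K$. For small $b'\in Y$, (R) and (2.3) provide $s'\in C\times K$ with

$$\beta(s')=b'/\delta,\qquad\Gamma(s')+\|d'\|^2\le c\,\omega(\|b'\|)/\delta^2 .$$

The point $s''=(1-\delta)s+\delta s'$ satisfies

$$\beta(s'')=(1-\delta)\beta(s)+b',\quad\|d''-d\|\le\delta\|d\|+\sqrt{c\,\omega(\|b'\|)},\quad\Gamma(s'')\le\Gamma(s)+c\,\omega(\|b'\|)/\delta .$$

By Young's inequality, with $c_1$ independent of $\delta$,

$$Q(s'')-\alpha\|d''\|^2\le Q(s)-\alpha\|d\|^2+c_1\delta\|d\|^2+c_\delta\,\omega(\|b'\|).\tag{3.2}$$

*(G′) implies (H3).* Take $b'=-(1-\delta)\beta(s)$, with $\delta$ so small that $c_1\delta\le\alpha/2$. Then $\beta(s'')=0$, so the left side of (3.2) is nonnegative for small $d$ and $\beta(s)$. Therefore

$$Q(s)-a(d)\ge-\|a\|^2/(2\alpha)-c_\delta\,\omega(\|\beta(s)\|).$$

This is the lower estimate in (H3) for every small $r$. The upper estimate follows from (R) and (2.4).

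*(G) implies (G′).* Let $\beta(s)=0$ and take $b'=G(z)-g(z)$. Then $\omega(\|b'\|)=o(\|d\|^2)$, and $\|d''-d\|\le2\delta\|d\|$ for small $d$. Hence

$$\|g(z'')-y''\|=\|(g-G)(z'')-(g-G)(z)\|\le4L\delta\|d\|^2.$$

By Robinson's theorem, (P) has a feasible point at distance $O(\delta\|d\|^2)$ from $z''$. Applying (G) at that point and (3.1) at $s''$, we obtain

$$Q(s'')-\alpha\|d''\|^2\ge-c_2\delta\|d\|^2-o(\|d\|^2),$$

with $c_2$ independent of $\delta$. For $(c_1+c_2)\delta\le\alpha/4$, inequality (3.2) gives $F(z)=Q(s)\ge\frac\alpha2\|d\|^2$ near $\tilde z$. ■

Good behaviour of the method on one problem cannot imply (H3), since a problem that coincides with its reference problem may be solved in one step. We therefore consider the class $\mathcal P$ of all problems of the form (P) that satisfy (H1), (H2) at $\tilde w$ and have the same $C,K,F,G$. Like Alt's (A5), condition (H3) is shared by all members of $\mathcal P$. No uniformity over $\mathcal P$ is assumed below.

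THEOREM 3.2 *Let (H1), (H2) hold and let $\omega$ be a modulus. The following are equivalent.*

*(i) (H3) holds.*

*(ii) For each problem in $\mathcal P$ there are $\Delta,c,\tau_0>0$ such that, whenever*

$$0<\tau\le\tau_0,\qquad ce^2\le\tau,\qquad ce\eta\le\sqrt{\omega(\tau)},\qquad c\eta\le1,$$

*some $\sqrt{\omega(\tau)}$-step from $w$ satisfies $\|z_+-\tilde z\|\le c\sqrt{\omega(\tau)}$ and $\|\lambda_+-\tilde\lambda\|\le c\,\omega(\tau)/\tau$.*

*For $\omega(t)=t^2$ they are also equivalent to the following.*

*(iii) For each problem in $\mathcal P$ there are $\Delta,c,t_0>0$ such that, whenever $0<t\le t_0$ and $\|w-\tilde w\|\le t$, some $t^2$-step from $w$ satisfies $\|w_+-\tilde w\|\le ct^2$.*

PROOF. By Lemma 3.1, Theorem 2.4 and the proof of Theorem 2.5(a), statement (i) implies (ii), and it implies (iii) when $\omega(t)=t^2$.

For the converse we verify (G′) and (R). For $\ell\in Z^*$ and $y\in Y$, the following data define members of $\mathcal P$:

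$$\hat f(z)=F(z)+\tilde\lambda(y)\ell(d)^2,\qquad\hat g(z)=G(z)+\ell(d)^2y;\tag{3.3}$$

$$\hat f(z)=F(z)+\ell(d)^3,\qquad\hat g(z)=G(z).\tag{3.4}$$

*Step 1: growth.* We claim that for each $\ell\ne0$ there is $\alpha_\ell>0$ with

$$F(z)\ge\alpha_\ell\,\ell(d)^2\quad\text{for all feasible points of }(\mathrm{QS})_0\text{ near }\tilde z.\tag{3.5}$$

Under (ii), use (3.3) with $y\neq0$. Take $w=(\tilde z,\tilde\lambda+\pi)$, where $c\|\pi\|\le1$ and $\pi(y)>0$. Then $G_w=G$ and $F_w(z)=F(z)-\pi(y)\ell(d)^2$. As $e=0$, we may let $\tau\to0$. Then $z_+\to\tilde z$, and (2.1) shows that $F_w\ge0$ at all feasible points in $B_Z(\tilde z,\Delta)$. This is (3.5).

Under (iii), use (3.4). Taking $w=\tilde w$ and $t\to0$ shows that $F\ge0$ at feasible points near $\tilde z$. Next fix $d_0$ with $\ell(d_0)=1$ and let $w=(\tilde z+td_0,\tilde\lambda)$. Up to a constant,

$$F_w(z)=F(z)+3t\,\ell(d)^2-3t^2\ell(d).$$

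Since $F(z_+)\ge0$ and $d_+=O(t^2)$, condition (2.1) gives

$$F(z)+3t\,\ell(d)^2-3t^2\ell(d)\ge-c't^4$$

for some $c'>0$, all small $t$, and all feasible $z$ near $\tilde z$. If $\ell(d)>0$, choose $t^2=\ell(d)/c'$. This gives $F(z)\ge\ell(d)^2/c'$ for small $d$. The same argument for $-\ell$ completes the proof of (3.5).

If (G′) failed, there would be feasible points $z_n\to\tilde z$, $z_n\ne\tilde z$, with $F(z_n)\le\|d_n\|^2/n^2$. By (3.5), the sequence $nd_n/\|d_n\|$ would be weakly bounded. This contradicts the uniform boundedness principle.

*Step 2: (R) along rays.* We use (ii) only with $\eta=0$, and for $\omega(t)=t^2$ that case also follows from (iii). Fix $d_0$ and $\ell$ with $\|d_0\|=\|\ell\|=\ell(d_0)=1$. Given $y\in Y$, consider (3.3) with $w=(\tilde z+ed_0,\tilde\lambda)$ and $\tau=ce^2$. Then $R_w$ is constant, and

$$G_w(z)=G(z)+(2e\,\ell(d)-e^2)\,y.$$

The step provided by (ii) satisfies $\|d_+\|^2=O(\omega(e^2))=o(e^2)$. Hence $\beta(s_+)=\theta y$ with $\theta\ge e^2/2$ for small $e$. Inequality (2.7) with $s=\tilde s$ gives

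$$\Gamma(s_+)\le e^2\|y\|\,\|\lambda_+-\tilde\lambda\|+O(\omega(e^2))=O(\omega(e^2)).$$

By convexity, $\psi(e^2y/2)\le\psi(\theta y)=O(\omega(e^2))$. Thus $\psi(ty)=O(\omega(t))$ as $t\downarrow0$, for each $y$.

*Step 3: uniformity in the direction.* By Step 2, the convex symmetric sets

$$Y_n=\{y:\ \psi(\pm ty)\le n\,\omega(t)\ \text{ for }0<t\le1/n\}$$

cover $Y$. By Baire's theorem, the closure of some $Y_n$ contains a ball $B_Y(0,\rho)$ with $\rho>0$.

Let $\|y\|\le\rho/2$ and put $u_0=2y$. Successively choose $v_j\in Y_n$ with $\|u_j-v_j\|\le\rho/2$, and put $u_{j+1}=2(u_j-v_j)$. The $v_j$ are bounded, and $y=\sum_{j\ge0}2^{-j-1}v_j$. For $0<t\le1/n$ choose $s_j\in C\times K$ with

$$\beta(s_j)=tv_j,\qquad\Gamma(s_j)+\|d_j\|^2\le2n\,\omega(t).$$

These points are bounded, so $\sum2^{-j-1}s_j$ converges in $C\times K$. Its sum shows that $\psi(ty)\le2n\,\omega(t)$. This proves (R), and Lemma 3.1 gives (i). ■

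EXAMPLE 3.3 (nonisolated Kuhn–Tucker points). Let $C\subset\mathbb R^2$ be the epigraph of the piecewise linear interpolant of $t^2$ at the nodes $0$ and $\pm4^{j}$, $j\in\mathbb Z$. Let $f(z)=z_2-\frac34z_1^2$, $g=0$, $K=Y=\mathbb R$ and $\tilde w=0$.

On $C$ we have $z_2\ge z_1^2$ and $f\ge z_2/4$, so (G) holds. Also $\psi=0$. Theorem 2.5 therefore gives quadratic convergence for every problem in $\mathcal P$.

At the vertex $(t,t^2)$ with $t=4^j$, the adjacent slopes $5t/4$ and $5t$ enclose $3t/2$. All these vertices are Kuhn–Tucker points, and they accumulate at $\tilde z$. Thus strong regularity and strong metric subregularity both fail.

EXAMPLE 3.4 (every order occurs). Let $1<q<2$ and $\theta=2/q-1$. Take $C=Z=\mathbb R^2$ and

$$f(z)=z_1+z_2^2,\qquad g(z)=(z_1,z_2,z_2^2),\qquad K=\{y:\ y_1,y_2\ge0,\ y_1^\theta y_2^{1-\theta}\ge|y_3|\}.$$

With $\tilde z=0$ and $\tilde\lambda=(1,0,0)$, condition (G) holds and $\Gamma(s)=y_1$. The choice $y=(\|b\|^q,\|b\|^{q/2},-b_3)$, $z=(y_1+b_1,y_2+b_2)$ proves (R) with $\omega(t)=t^q$.

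Suppose $z_{w,2}=\|z_w\|=e$ is small and positive, and $\eta\le e^{q-1}$. By (2.10) with $\tau=2L^2e^2$, an exact step satisfies

$$\|z_+\|=O(e^q),\qquad z_{+,1}=O(e^{2q}),\qquad\|\lambda_+-\tilde\lambda\|=O(e^{2(q-1)}).$$

Feasibility requires $z_{+,1}^\theta z_{+,2}^{1-\theta}\ge|2ez_{+,2}-e^2|\ge e^2/2$. Hence $z_{+,2}\ge c'e^q$ with a constant $c'>0$. Since $q<2$, the pair $w_+$ again has the properties assumed of $w$. Starting from $((0,e),\tilde\lambda)$, the quotients $\|z_{k+1}\|/\|z_k\|^q$ thus stay between two positive constants.

## 4. Optimal control problems with nonconvex control constraints

Let $(U,\rho)$ be a compact metric space, scaled to have diameter at most $1$, and let $K_T\subset\mathbb R^l$ be closed and convex. Consider

$$(\mathrm O)\qquad\begin{aligned}&\text{Minimize } J(u)=\varphi^0(x(T))+\int_0^Tf^0(t,x,u)\,dt\\&\text{subject to }\dot x=h(t,x,u),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U,\quad\varphi(x(T))\in K_T.\end{aligned}$$

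We apply (LNM) to the formulation of (O) in relaxed controls (Warga 1972). For finite $U$ this formulation is the convexification used in mixed-integer control (Sager, Bock, Reinelt 2009).

Give $\mathrm{Lip}(U)$ the larger of the supremum norm and the Lipschitz constant. Let $X$ be the closed span of the Dirac measures $\delta_u$ in $\mathrm{Lip}(U)^*$, and write $\langle\cdot,\cdot\rangle$ for the pairing. The probability measures on $U$ form a compact convex set $P(U)\subset X$. A *relaxed control* is an element $\mu\in L^1(0,T;X)$ with values in $P(U)$. It enters (O) through $\langle\mu,f^0\rangle$ and $\langle\mu,h\rangle$. We put

$$Z=L^1(0,T;X)\times W^{1,1}(0,T;\mathbb R^n),\qquad Y=L^1(0,T;\mathbb R^n)\times\mathbb R^l,$$

$$C=\{(\mu,x):\mu(t)\in P(U)\text{ a.e.},\ x(0)=x_0\},\qquad K=\{0\}\times K_T,$$

$$f(\mu,x)=\varphi^0(x(T))+\int_0^T\langle\mu,f^0\rangle\,dt,\qquad g(\mu,x)=\big(\dot x-\langle\mu,h\rangle,\ \varphi(x(T))\big).$$

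Multipliers are now pairs $(\lambda,\nu)\in L^\infty\times\mathbb R^l$, and the Hamiltonian is $\mathcal H=f^0+\lambda\cdot h$. We assume:

**(C1)** $f^0$ and $h$ are measurable in $t$. The map $x\mapsto(f^0,h)(t,x,\cdot)\in\mathrm{Lip}(U)^{n+1}$ is twice differentiable. This map and its two derivatives are bounded and Lipschitz on bounded sets, uniformly in $t$. The functions $\varphi^0,\varphi$ have locally Lipschitz second derivatives.

**(C2)** An admissible pair $(\tilde u,\tilde x)$ satisfies the minimum principle with multipliers $(\tilde\lambda,\tilde\nu)$. That is,

$$-\dot{\tilde\lambda}=\mathcal H_x(t,\tilde x,\tilde u,\tilde\lambda),\qquad\tilde\lambda(T)=(\varphi^0-\tilde\nu\cdot\varphi)_x(\tilde x(T)),$$

$\tilde u(t)$ minimizes $\mathcal H(t,\tilde x(t),\cdot,\tilde\lambda(t))$ over $U$ for a.e. $t$, and $\tilde\nu\cdot(y-\varphi(\tilde x(T)))\ge0$ for $y\in K_T$.

The distance of a relaxed control from $\tilde u$ is

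$$\varrho(\mu)=\|\mu-\delta_{\tilde u}\|_{L^1(0,T;X)}=\int_0^T\langle\mu(t),\rho(\cdot,\tilde u(t))\rangle\,dt.$$

For ordinary controls this is the $L^1$ distance. Let $\xi_\mu$ solve

$$\dot\xi=h_x(t,\tilde x,\tilde u)\xi+\langle\mu-\delta_{\tilde u},h(t,\tilde x,\cdot)\rangle,\qquad\xi(0)=0.$$

For relaxed controls $\mu$ and $y\in K_T$ define

$$\Gamma_T(\mu,y)=\int_0^T\langle\mu-\delta_{\tilde u},\mathcal H(t,\tilde x,\cdot,\tilde\lambda)\rangle\,dt+\tilde\nu\cdot(y-\varphi(\tilde x(T))),$$

$$\psi_T(b)=\inf\{\Gamma_T(\mu,y)+\varrho(\mu)^2:\ \varphi(\tilde x(T))+\varphi_x(\tilde x(T))\xi_\mu(T)-y=b\}.$$

Thus $\psi_T(b)$ measures the cost of moving the linearized endpoint by $b$. The remaining conditions are:

**(C3)** There is $\alpha>0$ with $J(\mu)\ge J(\tilde u)+\alpha\varrho(\mu)^2$ for all admissible relaxed controls with small $\varrho(\mu)$.

**(C4)** $\psi_T(b)=O(\omega(|b|))$ as $b\to0$.

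To write down the subproblem at $(\mu_k,x_k,\lambda_k,\nu_k)$, put $\xi=x-x_k$ and evaluate all data along $(x_k,\lambda_k)$. Its cost is

$$\begin{aligned}&\varphi^0_x\xi(T)+\tfrac12(\varphi^0-\nu_k\cdot\varphi)_{xx}(\xi(T),\xi(T))\\&\quad+\int_0^T\Big[\langle\mu-\mu_k,f^0+\mathcal H_x\xi\rangle+\langle\mu_k,f^0_x\xi+\tfrac12\mathcal H_{xx}(\xi,\xi)\rangle\Big]dt .\end{aligned}$$

Its constraints are $(\mu,x)\in C$, $\ \dot x=\langle\mu,h\rangle+\langle\mu_k,h_x\rangle\xi$, and $\varphi+\varphi_x\xi(T)\in K_T$. The dependence on $u$ is retained in full.

LEMMA 4.1 *Under (C1) and (C2), assumptions (H1) and (H2) hold. The subproblem attains its infimum on every closed ball that meets its feasible set.*

PROOF. The second derivative of $(\mu,x)\mapsto\langle\mu,h\rangle$ in the directions $(\mu_1,\xi_1)$ and $(\mu_2,\xi_2)$ is

$$\langle\mu_1,h_x\xi_2\rangle+\langle\mu_2,h_x\xi_1\rangle+\langle\mu,h_{xx}(\xi_1,\xi_2)\rangle.$$

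Each term contains exactly one measure, and $W^{1,1}$ embeds in $L^\infty$. By (C1), this derivative, with values in $L^1$, is bounded and Lipschitz on bounded subsets of $Z$. The same applies to $f^0$, which proves (H2).

Integration by parts shows that, on $C$, the expression $\mathcal L_z(\tilde w)d$ equals the integral in $\Gamma_T$. Hence (C2) gives (H1), and $\Gamma=\Gamma_T$ on $C\times K$.

The functions in $L^1(0,T;X)$ with values in a fixed weakly compact convex set form a weakly compact set (Diestel 1977). In the subproblem, the state is a continuous affine function of $\mu$. The feasible points in a closed ball therefore form a weakly compact set. Along a weakly convergent sequence of such points, the derivatives of the states are uniformly integrable, so the states converge uniformly. The cost is affine in $\mu$ for fixed $x$, and hence it converges too. ■

LEMMA 4.2 *Under (C1) and (C2), condition (H3) holds if and only if (C3) and (C4) hold.*

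PROOF. For small $\varrho(\mu)$, Gronwall's inequality shows that the state of $\mu$ satisfies $\|x-\tilde x\|_{W^{1,1}}\le c\varrho(\mu)$. Hence (G) is equivalent to (C3).

Since $\psi_T(b)\le\psi(0,b)$, condition (R) implies (C4). Conversely, let $(b_1,b_2)\in Y$, and let $\zeta$ solve $\dot\zeta=h_x(t,\tilde x,\tilde u)\zeta+b_1$ with $\zeta(0)=0$. Suppose $(\mu,y)$ is admissible in the definition of $\psi_T(b_2-\varphi_x\zeta(T))$. Then the point $s=((\mu,\tilde x+\xi_\mu+\zeta),(0,y))$ satisfies $\beta(s)=(b_1,b_2)$ and $\|d\|\le c(\varrho(\mu)+\|b_1\|_1)$. Thus

$$\psi(b_1,b_2)\le c\big(\psi_T(b_2-\varphi_x\zeta(T))+\|b_1\|_1^2\big),$$

and (C4) implies (R). Now apply Lemma 3.1. ■

THEOREM 4.3 *Let (C1)–(C4) hold and let $\Delta$ be sufficiently small. Then (LNM) with exact steps is locally well defined for the relaxed problem. The conclusions of Theorem 2.5 hold in $L^1(0,T;X)\times W^{1,1}\times L^\infty\times\mathbb R^l$, and the convergence is quadratic if $\omega(t)=t^2$. Moreover, under (C1) and (C2):*

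*(a) If $K_T=\mathbb R^l$, then (C4) holds with $\omega(t)=t^2$, and (C3) need only be checked for ordinary controls.*

*(b) If the multipliers in (C2) are unique, then (C4) holds for some modulus.*

PROOF. The convergence statement follows from Lemmas 4.1 and 4.2 and Theorem 2.5.

(a) Here $\tilde\nu=0$ and $\psi_T=0$. Every relaxed control $\mu$ is a limit of ordinary controls $u_j$, in the sense that $\int\chi(t,u_j)\,dt\to\int\langle\mu,\chi\rangle\,dt$ for all bounded Carathéodory functions $\chi$ (Warga 1972, Chapter IV). In particular $\varrho(u_j)\to\varrho(\mu)$. If $\varrho(\mu)$ is small, Gronwall's inequality gives uniform convergence of the states, so $J(u_j)\to J(\mu)$. The growth inequality passes to the limit.

(b) Let $\pi\in\partial\psi_T(0)$. For all relaxed controls $\mu$ and all $y\in K_T$,

$$\Gamma_T(\mu,y)+\varrho(\mu)^2\ge\pi\cdot\big(\varphi(\tilde x(T))+\varphi_x\xi_\mu(T)-y\big).$$

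Moving $(\mu,y)$ along the segment towards $(\delta_{\tilde u},\varphi(\tilde x(T)))$ shows that the term $\varrho(\mu)^2$ may be dropped. Let $\lambda^\pi$ solve $-\dot\lambda^\pi=h_x^{\mathsf T}\lambda^\pi$ with $\lambda^\pi(T)=-\varphi_x^{\mathsf T}\pi$. Then

$$-\pi\cdot\varphi_x\xi_\mu(T)=\int_0^T\lambda^\pi\cdot\langle\mu-\delta_{\tilde u},h\rangle\,dt .$$

The inequality therefore says that $(\tilde\lambda+\lambda^\pi,\tilde\nu+\pi)$ satisfies (C2). Hence $\partial\psi_T(0)=\{0\}$.

A convex function on $\mathbb R^l$ is differentiable wherever it has exactly one subgradient (Rockafellar 1970, Theorem 25.1). So $\psi_T(b)=o(|b|)$. Consequently $\psi_T(b)\le|b|\,\chi(|b|)$ near $0$, for some concave, strictly increasing $\chi$ with $\chi(0+)=0$. Take $\omega(t)=t\chi(t)/\chi(1)$. ■

EXAMPLE 4.4. On the time interval $[-1,1]$ take $U=[-2,2]$, $\dot x=u$, $x(-1)=x(1)=0$, $\varphi^0=0$, and

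$$f^0(t,x,u)=(1+x^2)(u^2-1)^2-\tfrac12t\,(3u-u^3).$$

Let $\tilde u(t)=\operatorname{sign}t$ and $v=|u-\tilde u(t)|$. For $t>0$,

$$f^0(t,x,u)-f^0(t,\tilde x,\tilde u)\ge(u-1)^2\big[(u+1)^2+\tfrac12t(u+2)\big]\ge\tfrac7{16}\,v\min\{v,|t|\}.$$

Indeed, the bracket is at least $1$ if $v\le1$, and it is always at least $7t/16$. The case $t<0$ is symmetric. Thus (C2) holds with zero multipliers.

For every $\theta>0$ we have $v\min\{v,|t|\}\ge\theta v-\theta^2/4-4\theta\,\mathbf 1_{\{|t|<\theta\}}$. Put $I=\int\langle\mu,v\rangle\,dt$. Integrating with $\theta=I/17$ gives $J(\mu)-J(\tilde u)\ge\frac7{16}\cdot\frac{I^2}{34}$, which is (C3).

Reversing $\tilde u$ on an interval of length $|b|/2$ adjacent to $0$ moves the endpoint by $\pm|b|$, with $\Gamma_T=b^2/4$ and $I=|b|$. Hence (C4) holds with $\omega(t)=t^2$, and Theorem 4.3 gives quadratic convergence.

In contrast, along every admissible control with values $\pm1$ we have

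$$f^0_u=f^0_x=f^0_{ux}=f^0_{xx}=0,\qquad f^0_{uu}\ge5 .$$

With zero multipliers, each such control is a fixed point of the classical Lagrange–Newton method in the variables $(u,x)$. Nonoptimal controls of this kind lie arbitrarily close to $\tilde u$ in $L^1$. The classical iteration therefore has no $L^1$ neighbourhood of convergence to $\tilde u$.

REMARK. The steps considered in this paper minimize a possibly nonconvex subproblem over a ball, and they need not be unique. Under (H3) they cannot be replaced by arbitrary nearby Kuhn–Tucker points: in Example 3.3 the iteration could then remain at a vertex $(4^j,16^j)$ arbitrarily close to $\tilde z$. The constants in Theorem 2.5 are explicit, but we have not tried to make them optimal.
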